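# Nearly Linear Width Is Necessary for Gradient Descent on Shallow Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer network can interpolate $n$ samples with about $n$ parameters, and its tangent kernel is already well conditioned at that size. Gradient descent from a standard initialization is commonly expected to need no more. We disprove this expectation and determine the correct exponent. For every $\nu\in\{3/2,2,5/2,\dots\}$ we construct well-conditioned datasets of $n\asymp d_0^{\nu}$ points in $\mathbb R^{d_0}$ with labels $\pm1$. When both layers are trained from LeCun or He initialization, gradient descent converges to a spurious local minimum with high probability, even at width $n^{1-\epsilon}$. Width $O(n\log n)$ succeeds, so the critical number of parameters is $n^{1+1/\nu+o(1)}$. The result covers GeLU, SiLU and shifted softplus. The proof controls every neuron along the whole trajectory by combining the symmetry of the data with a stability estimate for the gradient flow.

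## 1 Introduction

Gradient descent usually fits the training data of a sufficiently large neural network, although the loss is nonconvex. For $n$ samples, input dimension $d_0$ and width $m$, counting parameters suggests that "sufficiently large" should mean $md_0\gtrsim n$. The experiments of Oymak and Soltanolkotabi [1] support this scaling, and Song et al. [2] describe it as widely accepted. This raises the question: *when all layers are trained from a standard initialization, is it enough to have more parameters than samples?* The known guarantees are of two kinds.

- With standard initialization, they require $n^2$ parameters [1], $n^{3/2}$ parameters [2], or width $n^2$ [3].
- With $\tilde O(n)$ parameters, they concern the linearized network or an initialization modified to keep training near its linearization [4, 5].

We show that this gap cannot be closed under the usual conditioning assumptions on the data. Gradient descent can require nearly one *neuron* per sample.

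### 1.1 Summary of contributions

- We construct explicit datasets with $n\asymp d_0^\nu$ on which gradient flow and gradient descent converge to a spurious local minimum at width $n^{1-\epsilon}$ (Theorems 1 and 2). The inputs are well separated, their data matrix has squared norm $O(n/d_0)$, and the smallest eigenvalue of the initial tangent kernel is $\Omega(1)$.
- Width $O(n\log n)$ suffices on the same inputs for all bounded labels. The critical width is therefore $n^{1+o(1)}$ (Corollary 1). At $n\asymp d_0^2$, the exponent $3/2$ of [2] cannot be lowered.
- The linearized network reaches zero loss on these datasets while the true network does not. This gives a lower bound on the deviation from lazy training, of the kind requested in [2, Section 6].

### 1.2 Further related work

**Table 1.** Overparameterization for the quadratic loss, ignoring factors $n^{o(1)}$.

| Reference | Layers trained | Initialization | Scaling |
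|---|---|---|---|
| Oymak and Soltanolkotabi [1] | hidden | Gaussian, fixed output signs | $n^2$ parameters suffice |
| Nguyen [3] | both | LeCun | width $n^2$ suffices |
| Song et al. [2] | both | Gaussian | $n^{3/2}$ parameters suffice ($\nu\ge2$) |
| Bombari et al. [5] | all | duplicated, enlarged output layer | $n$ parameters suffice |
| **This paper** | both | LeCun, He | $n^{1+1/\nu}$ parameters are **necessary** |

Spurious local minima are known to exist in teacher–student problems [6, 7] and at arbitrary width [7, 8]. Their existence does not determine whether training reaches them. Failure with high probability has been proved for ReLU networks with one-dimensional inputs and zero initial biases [9], and with small initialization [10]. In those settings the initial tangent kernel is singular or very small. To our knowledge, no earlier lower bound reaches width $n^{1-o(1)}$ with standard initialization and a well-conditioned kernel.

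Our inputs come from Delsarte's bilinear forms scheme [11]. Treating the output layer as a fast least-squares variable follows variable projection [12] and its two-timescale version [13]. Lipschitz dependence on Gaussian randomness has been used to prove concentration of spin glass dynamics [14]. Tsipory et al. [15] carry properties of the Gaussian initialization along Langevin dynamics by a change of measure. Our dynamics are noiseless, and we use symmetry and the Maurey–Pisier inequality [16] for this purpose.

**Notation.** We write $|\cdot|$ and $|\cdot|_\infty$ for vector norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The symbols $\circ$ and $^\dagger$ denote the Hadamard product and the pseudoinverse. Constants $c,C$ and the relations $\lesssim,\asymp$ depend only on $\phi,\nu,\epsilon$. Between symmetric matrices these relations refer to the semidefinite order. The relation $\lessapprox$ also hides a uniform factor $n^{o(1)}$. We always take $n$ sufficiently large.

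## 2 Problem, definitions, and assumptions

For unit inputs $x_i\in\mathbb R^{d_0}$ and labels $y\in\mathbb R^n$, let
$$f(x)=\sum_{k=1}^m a_k\phi(w_k^\top x),\qquad \Phi_{ik}=\phi(w_k^\top x_i),\qquad r=y-\Phi a,\qquad h=\tfrac12|r|^2 .$$
The weights are initialized independently as
$$w_k\sim\mathcal N(0,I),\qquad a_k\sim\mathcal N(0,\sigma^2/m),\qquad 0\le\sigma\le2, \tag{1}$$
and updated by
$$a\leftarrow a-\eta\nabla_ah,\qquad W\leftarrow W-\eta\kappa\nabla_Wh,\qquad 1/n\le\kappa\le d_0. \tag{2}$$

**Remark 1.** The factor $\kappa$ accounts for normalization when both layers share one learning rate. LeCun initialization on inputs of norm $\sqrt{d_0}$ is the case $\kappa=d_0$, $\sigma=1$. He initialization is the case $\kappa=d_0/2$, $\sigma=\sqrt2$, with activation $\phi(\sqrt2\,\cdot)$. Unit-norm inputs give $\kappa=1$. Also scaling the label vector to unit norm, as in [2], gives $\kappa=1/n$.

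**Assumption 1 (Activation).** Let $c_\ell$ be the normalized Hermite coefficients of $\phi$.

- $\phi(z)=c_1z+\psi(z)$, where $c_1\neq0$, $\psi$ is even, and $\psi(0)=0$.
- Each derivative of $\phi$ of positive order is bounded, and $\psi'(z)\gtrsim\min(z,1)$ for $z\ge0$.
- $c_\ell\ne0$ for every even $\ell$.

It follows that $c_0>0$, $\psi''(0)>0$ and $\psi(z)\asymp z\psi'(z)\asymp\min(z^2,|z|)$. GeLU, SiLU, softplus minus $\log2$, and their rescalings satisfy the assumption (Appendix A).

**Definition 1 (Dataset).** Let $b=2\nu-1\ge2$ be an integer and let $q$ be a power of two. Let $\mathcal M=\mathbb F_q^{(b+1)\times b}$, with characters $\chi_A(g)=(-1)^{\operatorname{Tr}\sum_{ij}A_{ij}g_{ij}}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Put $N=|\mathcal M|$, and let $d$ be the number of rank-one matrices. The dataset lies in $\mathbb R^d\oplus\mathbb R^2$ and has two parts:

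- the *code* $x_g=d^{-1/2}(\chi_A(g))_{\operatorname{rank}A=1}\in\mathbb R^d$, for $g\in\mathcal M$, with labels $+1$;
- the *triangle* of unit vectors $v_1,v_2,v_3\in\mathbb R^2$ with $v_1+v_2+v_3=0$, with labels $-1$.

Thus $n=N+3$ and $d_0=d+2$. Since $N=q^{b(b+1)}$ and $d\asymp q^{2b}$, we have $n\asymp d_0^\nu$.

Let $X\in\mathbb R^{N\times d}$ have rows $x_g$, and set $G=XX^\top$ and $\Lambda=N/d$. Let $\Pi_j$ project onto the characters $\chi_A$ with $\operatorname{rank}A=j$, and let $n_j=\operatorname{rank}\Pi_j$. For standard Gaussian $u$, the covariance of $\phi(Xu)$ is $B=\sum_{\ell\ge1}c_\ell^2G^{\circ\ell}$.

**Lemma 1 (Spectrum of the data).** We have $B=\sum_{j=0}^bB_j\Pi_j$ for scalars $B_j$, and the following hold.

1. $X^\top X=\Lambda I$, $X^\top\mathbf 1=0$, and $|G_{gg'}|\le1/q$ for $g\ne g'$. Also $\Lambda\gtrsim q^2$, $d\gtrsim q^4$ and $N-n_b\lesssim N/q^2$.
2. $B_b\asymp1$ and $B_0\asymp\Lambda$. Moreover $B_j\gtrsim q$ for $j<b$, and $n_jB_j\gtrsim q\Lambda$ for $j\ge1$.
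3. $\sum_{\ell\ge1}\ell^pc_\ell^2G^{\circ\ell}\lesssim B$ for every fixed $p$.
4. $\sum_g(x_g^\top w)^4\lesssim\Lambda/q$ for every unit vector $w$.

The obstruction to training is the following. If all $a_k$ are positive, then
$$\sum_lf(v_l)=\sum_{k,l}a_k\psi(w_k^\top v_l)\ge0,\qquad\text{and hence}\qquad h\ge3/2. \tag{3}$$
When $m\ll n$, the output layer quickly solves an overdetermined least-squares problem and forgets its initial signs. On our data the solution is close to $a^\circ=\mathbf 1/(c_0m)$. The main task is to prove that *every* $a_k$ stays positive while the hidden layer fits the code.

## 3 Gradient flow

In the coordinates $\Theta=(\sqrt\kappa\,a,W)$, the continuous-time limit of (2) is $\dot\Theta=-\kappa\nabla h(\Theta)$. Fix $0<\epsilon<\epsilon_0:=1/(3b(b+1))$ and assume
$$n^{1-\epsilon_0}\le m\le n^{1-\epsilon}. \tag{4}$$
Set $\omega=N/m$, $\rho=\omega^{1/20}$ and $L=(\log n)^{2/3}$. Then
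$$\rho\ge n^{\epsilon/21},\qquad q\ge\omega^3,\qquad \Lambda/m=\omega/d. \tag{5}$$
Fix an integer $P=P(\epsilon)$ with $\rho^{P-1}\ge\Lambda$. Since $\kappa\sigma^2\le m$, the point $\Theta_0$ is a 1-Lipschitz linear function of a standard Gaussian vector $\xi$.

### 3.1 Symmetry

Translations of $\mathcal M$ change signs of the coordinates of $x_g$. Left and right multiplication by invertible matrices permute these coordinates. Together with the symmetries of the triangle and the permutations of the neurons, they generate a finite group $\mathcal S$. It acts orthogonally on $\xi$ and $\Theta$, and it commutes with the flow. For a vector $M$ in a representation of $\mathcal S$, let $\overline M$ be its average over $\mathcal S$.

**Lemma 2 (Symmetrization).** Let $F(\xi)\in[0,1]$ be invariant and 1-Lipschitz, and let $\chi=\min(1,(3-4F)_+)$. Let $M(\xi)$ be equivariant and $C^1$ on $\{F<1\}$. Suppose $\|M\|_\bullet\le A$ there, for an invariant seminorm $\|\cdot\|_\bullet$. If $\xi'$ is an independent copy of $\xi$, then
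$$\mathbb E\,\chi\|M\|_\bullet\le\mathbb E\,\chi\big(\|\overline M\|_\bullet+\pi\|DM(\xi)\xi'\|_\bullet\big)+4\pi A\,\mathbb P(F\ge1/2).$$

**Definition 2 (Spread).** A *statistic* is a function $s(\Theta)=\|M(\Theta)\|_\bullet$ with $M$ equivariant and the seminorm invariant. Its *spread* at $\Theta$ is
$$\|\overline{M(\Theta)}\|_\bullet+\mathbb E\|DM(\Theta)\mathsf g\|_\bullet,$$
where $\mathsf g$ is standard Gaussian. We call these two terms the *average* and the *fluctuation*.

The local Lipschitz constant of a statistic is at most $\sqrt{\pi/2}$ times its fluctuation.

### 3.2 Quantities tracked during training

Write $w_k=(u_k,z_k)\in\mathbb R^d\oplus\mathbb R^2$ and $W=(U,Z)$. Write $r=(r_+,r_1,r_2,r_3)$, where $r_+$ is the residual on the code. Let $D_k^{(p)}=\operatorname{diag}\phi^{(p)}(Xu_k)$ and $D_k=D_k^{(1)}$. Let $J_p$ be the matrix whose row $g$ is $(\phi^{(p)}(u_k^\top x_g)x_g^{\otimes p})_{k\le m}$. Define
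$$K_p=J_pJ_p^\top=\sum_kD_k^{(p)}G^{\circ p}D_k^{(p)},\qquad \hat K_p=B^{-1/2}K_pB^{-1/2}.$$
With $B'=B+c_0^2\mathbf 1\mathbf 1^\top$, we split the feature matrix $J_0$ into
$$\mu=J_0^\top\mathbf 1/N,\qquad V=B'^{-1/2}(I-\Pi_b)J_0,\qquad \Xi=\Pi_bJ_0 .$$
Let $Y$ be $B^{1/2}(I-\Pi_b)$ with three zero rows appended. The least-squares quantities are
$$Q=I-\Phi\Phi^\dagger,\qquad a^*=\Phi^\dagger y,\qquad r^*=Qy,\qquad T=\Phi^\dagger Y,$$
and $T_k$ denotes row $k$ of $T$. Finally, let
$$\|r_+\|_\star=\sup_{|u|\le n}\big\|X^\top\operatorname{diag}(r_+\circ\phi''(Xu))X\big\|.$$

We track four blocks of statistics. Blocks I and II control weights and kernels. Blocks III and IV control the least-squares solution.

$$\begin{aligned}
\text{I:}\quad& s_1=\frac{\max_k|u_k|}{\rho\sqrt d},\qquad s_2=\frac{|\sqrt\kappa\,a|_\infty}{\rho},\qquad s_3=\frac{|\Xi\mathbf 1|}{\rho\sqrt{mN}},\qquad s_{4,p}=\frac{\|\hat K_p-\overline{\hat K_p}\|}{m\rho^{p-2}}\quad(1\le p\le P);\\
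\text{II:}\quad& s_5=\frac{\rho\|VV^\top-\overline{VV^\top}\|}{m},\qquad s_6=\frac{\max_k\|\Xi^\top D_kX\|_F}{\rho\sqrt{mN}},\qquad s_7=\frac{\rho\|\Xi^\top\Xi-\overline{\Xi^\top\Xi}\|}{N};\\
\text{III:}\quad& s_8=\rho\sqrt m\,\max_k|T_k|;\\
\text{IV:}\quad& s_9=\rho\|r_+^*\|_\star,\qquad s_{10}=\rho\Big|\sum_lr_l^*v_l\Big|,\qquad s_{11}=\max_k|X^\top D_kr_+^*|-\min_k|X^\top D_kr_+^*|,\\
& s_{12}=\rho|Y^\top r^*|/\omega,\qquad s_{13}=2|c_0ma^*-\mathbf 1|_\infty .
\end{aligned}$$

For $s_1,s_6,s_8,s_{11}$, the map $M$ is the vector of the $m$ norms shown. To make it smooth, read each such norm $x$ as $\sqrt{x^2+n^{-10}}$, which affects no estimate. For the other statistics, $M$ is the expression inside the norm. Blocks III and IV are set to $+\infty$ if $\Phi$ lacks full column rank. The bound $s_{13}<1$ gives positivity of $a^*$, and the other statistics are needed to maintain it.

We also need a typical initialization. Put $\tau_{pj}=\|\Pi_jJ_p\|_F/\sqrt{mn_jB_j}$ for $1\le j\le b$. For a large constant $C_0$, let $R(\xi)$ be the largest of the following numbers at $\Theta_0$:
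$$\frac{\max_k|z_k|}{L},\quad\frac{|a|}{C_0},\quad\frac{\|U\|_F}{C_0\sqrt{md}},\quad\frac{|\mu-c_0\mathbf 1|}{C_0\sqrt{m/d}},\quad\frac{|y-\Phi a^\circ|}{C_0\sqrt\omega},\quad\frac{\tau_{pj}}{C_0}\ (0\le p\le P),\quad\frac1{C_0\tau_{pj}}\ (p=0,1).$$
Call $\Theta$ *admissible* if $R<1$ and $\|W-W_0\|_F<\sqrt N\log n$.

**Lemma 3 (Conditioning).** The function $\min(1,R)$ is $O(1/L)$-Lipschitz, and $\mathbb P(R\le1/4)\ge0.9$. If $\Theta$ is admissible and all statistics in blocks I and II are below 1, then
$$K_1\asymp mB,\qquad N|\alpha|^2\lesssim|\Xi\alpha|^2+\omega(\mu^\top\alpha)^2\le|\Phi\alpha|^2\quad\text{for all }\alpha\in\mathbb R^m, \tag{6}$$
$$\|T\|\lesssim\rho/\sqrt m,\qquad\|QY\|\lesssim\rho\sqrt\omega. \tag{7}$$

**Lemma 4 (Small spread).** Let $\Theta$ be admissible, with $|a|\lesssim1$ and $|r^*|\lesssim\sqrt\omega$. Fix a block and suppose that all statistics in earlier blocks are below 1. Let $S$ be one plus the sum of the statistics in the fixed block. Then $S\le n^C$, and every statistic in that block has spread $\lessapprox S/\rho$.

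### 3.3 Main result for gradient flow

Let $\beta_t$ be the maximum of $R$, the ratio $\|W_t-W_0\|_F/(\sqrt N\log n)$, and all statistics at $\Theta_t$. Put
$$t_0=\frac{\log^2n}{N},\qquad t_1=\frac m\kappa(\log n)^{11/6},\qquad E=h-\frac32 .$$

**Lemma 5 (Stability and a Polyak–Łojasiewicz inequality).** Let $t\le t_1$ and suppose $\sup_{s\le t}\beta_s<1$. The following hold for $s\le t$.

1. $|a_s|\lesssim1$, $|r_s^*|\lesssim\sqrt\omega$, and $\|W_s-W_0\|_F\lesssim\sqrt{NL}$.
2. If $s\ge t_0$, then $h(\Theta_s)\lesssim\omega$. Moreover, on a ball of radius $n^{-C}$ around $\Theta_s$,
$$a_k\asymp1/m\ \text{ for all }k,\qquad\|\nabla_Wh\|_F^2\gtrsim E/(mL). \tag{8}$$
3. There is $\lambda(s)\ge0$ with $\kappa\nabla^2h(\Theta_s)\succeq-\lambda(s)I$ and $\int_0^t\lambda=o(\log n)$. Consequently $\|\partial\Theta_s/\partial\xi\|\lessapprox1$.

**Theorem 1 (Gradient flow).** Under Assumption 1 and (4), run gradient flow from (1) on the dataset of Definition 1. With probability at least $1-\exp(-c\log^{4/3}n)$, it converges to a local minimizer with $h=3/2$. The limit has positive output weights, fits the code exactly, and outputs zero on the triangle.

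*Proof.* We show that $\beta_t<1$ on $[0,t_1]$ with the stated probability. By Lemma 3, $\Phi$ has full column rank whenever $\Theta$ is admissible and blocks I and II are below 1. Hence $\min(1,\beta_t)$ is continuous in $(\xi,t)$. We will use that a continuous function $F\le1$ which is locally $\ell$-Lipschitz on $\{F<1\}$ is globally $\ell$-Lipschitz.

*Time zero.* For $0\le i\le4$, let $F^{(i)}$ be the maximum of $R$ and the statistics in the first $i$ blocks at $\Theta_0$, truncated at 1. By Lemmas 3 and 4, each $F^{(i)}$ is invariant and $O(1/L)$-Lipschitz. Gaussian concentration gives $\mathbb P(F^{(0)}>1/3)\le e^{-cL^2}$.

Suppose this tail bound holds for $F^{(i-1)}$. Apply Lemma 2 with $F=F^{(i-1)}$ to each statistic in block $i$, and add the results. Lemma 4 gives
$$\mathbb E\,\chi(S-1)\le\frac{n^{o(1)}}{\rho}\,\mathbb E\,\chi S+n^Ce^{-cL^2}.$$
Thus $\mathbb E\,\chi(S-1)=o(1)$, and block $i$ tends to zero in probability. It follows that $\mathbb P(F^{(i)}\le1/4)\ge1/2$, and concentration gives the tail bound for $F^{(i)}$. After four steps, $\mathbb P(\beta_0>1/3)\le e^{-cL^2}$.

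*Positive times.* Let $F_t=\min(1,\sup_{s\le t}\beta_s)$. On $\{F_t<1\}$, Lemmas 4 and 5 show that every $\beta_s$ with $s\le t$ is locally $O(1/L)$-Lipschitz in $\xi$. So $F_t$ is globally $O(1/L)$-Lipschitz. On the same set, $\beta_s$ is $n^C$-Lipschitz in $s$. We can therefore choose a grid of polynomially many times in $[0,t_1]$ with the following property: if $\beta\le1/3$ at all grid times before a grid time $t$, then $F_t<1/2$.

Suppose $\mathbb P(\beta_s>1/3)\le e^{-cL^2}$ at all grid times $s<t$. Then $\mathbb P(F_t\ge1/2)\le n^Ce^{-cL^2}$. Apply Lemma 2 with $F=F_t$ to each statistic at $\Theta_t$. By Lemma 5(3) and Gaussian contraction (Appendix B), composing with the flow multiplies fluctuations by at most $n^{o(1)}$. Every statistic therefore satisfies $\mathbb E\,\chi s(\Theta_t)=o(1)$. Together with Lemma 5(1), this gives
$$\mathbb P(F_t\le1/2,\ \beta_t\le1/4)\ge1/2 .$$
By Gaussian isoperimetry, $\xi$ lies within distance $c'L$ of this event except with probability $e^{-cL^2}$. For small $c'$, the connecting segment stays in $\{F_t<1\}$, and so $\beta_t(\xi)\le1/3$. The constants do not depend on the grid time. The induction therefore reaches $t_1$, and $\mathbb P(F_{t_1}\ge1/2)\le n^Ce^{-cL^2}$.

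*Convergence.* On $\{F_{t_1}<1\}$, inequality (8) gives $E(t_1)\lesssim\omega\exp(-c\log^{7/6}n)$. While (8) holds, the remaining path has length $O(\sqrt{mLE(t_1)})$. This is smaller than every inverse power of $n$, so the flow never leaves the ball of Lemma 5(2) around $\Theta_{t_1}$. It converges to a point with $E=0$ and $a>0$. By (3), this point is a local minimizer with the stated outputs. ∎

## 4 Gradient descent

A generic Grönwall bound would require an exponentially small learning rate to follow the flow. Lemma 5(3) reduces this to an inverse polynomial (Appendix F).

**Theorem 2 (Gradient descent).** In the setting of Theorem 1, there is a constant $C$ such that the following holds with probability at least $1-\exp(-c\log^{4/3}n)$. For every $0<\eta\le n^{-C}$, the iterates (2) converge to a local minimizer with positive output weights and $h=3/2$.

## 5 Order analysis

Once the width exceeds $n$ by a logarithmic factor, the output layer drives convergence. The argument is a standard one (see [3]), and Appendix G gives it in our normalization.

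**Proposition 1.** Take the inputs of Definition 1 and any labels in $[-1,1]$. If $m\ge Cn\log n$, then with probability $1-o(1)$, gradient flow and gradient descent with sufficiently small $\eta$ converge to zero loss.

Let $m^*$ be the smallest integer such that gradient flow reaches zero loss with probability at least $1/2$ at every width $m\ge m^*$. Since $\epsilon$ in Theorem 1 can be arbitrarily small, we obtain the following.

**Corollary 1.** For the dataset of Definition 1,
$$n^{1-o(1)}\le m^*\le Cn\log n,\qquad m^*d_0=n^{1+1/\nu+o(1)} .$$

For $\nu=2$ this matches the count $n^{3/2}$ of [2]. For $\nu=3/2$ it is $n^{7/4}$, so that count cannot extend to this regime. In every case the requirement exceeds $n$ parameters by a factor $d_0^{1-o(1)}$.

## 6 Lazy training

The networks of Theorems 1 and 2 have enough capacity, and their linearizations train successfully.

**Proposition 2.** Take the inputs of Definition 1, $\sigma=1$, and $m\ge C(n/d_0)\log n$. Every label vector is fitted exactly by some network of width $m$. With probability $1-o(1)$, the initial tangent kernel of the hidden layer has smallest eigenvalue $\Omega(1)$.

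The widths (4) satisfy this condition, so the local minima above are not global. Let $\tilde h$ be the loss of the network linearized at $\Theta_0$, as in [17], and let $\tilde\Theta_t$ be its gradient flow. For $\sigma=1$, with probability $1-o(1)$,
$$\lim_{t\to\infty}\big(h(\Theta_t)-\tilde h(\tilde\Theta_t)\big)=3/2 .$$
Moreover, $|a|^2$ falls from order 1 to order $1/m$, so the trace of the hidden-layer kernel falls by a factor $\Omega(m)$. The initial tangent kernel thus predicts neither the kernel during training nor the success of training.

## 7 Conclusions and future work

With both layers trained from a standard initialization, a guarantee of zero loss for all well-conditioned datasets requires nearly linear width. We proved this at every scaling $n\asymp d_0^\nu$ with $2\nu$ an integer at least 3, together with a matching upper bound.

The lower bound is a worst-case statement. The inputs are explicit rather than i.i.d., and the unfitted class has three points. Failure is proved in the window (4), for small learning rates, and for networks without biases. ReLU and odd activations are not covered. We leave open whether the same threshold holds in those settings, and how many samples can remain unfitted at a given width.

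## Appendix A. Proof of Lemma 1

**Part 1.** Orthogonality of characters gives $X^\top X=\Lambda I$ and $X^\top\mathbf 1=0$. The number of rank-$j$ matrices is $n_j\asymp q^{j(2b+1-j)}$, so $N/n_j\asymp q^{(b-j)(b+1-j)}$. This gives the size estimates.

A uniform rank-one matrix is $\alpha\gamma^\top$, with $\alpha$ and $\gamma$ independent uniform nonzero vectors. If $g\neq0$, then $g\gamma=0$ with probability less than $1/q$. When $g\gamma\ne0$, the mean of $\chi_{\alpha\gamma^\top}(g)$ over $\alpha$ is $-1/(q^{b+1}-1)$. Hence $|G_{gg'}|\le1/q$ off the diagonal.

**Part 2.** Let $\pi_\ell(j)$ be the probability that a sum of $\ell$ independent uniform rank-one matrices has rank $j$. Expanding in characters gives
$$G^{\circ\ell}=\sum_j\frac{N\pi_\ell(j)}{n_j}\Pi_j .$$
Add $\alpha\gamma^\top$ to a matrix of rank $j$. With probability $1-O(1/q)$, $\alpha$ lies outside its column space. The rank then stays $j$ if $\gamma$ lies in its row space, and increases otherwise. Thus, for $1\le j\le b$,
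$$\pi_j(j)=1-O(1/q),\qquad\pi_{j+1}(j)\gtrsim q^{j-b}.$$
One of $j$ and $j+1$ is even, so $B_j\gtrsim q^{j-b}N/n_j\asymp q^{(b-j)^2}$. In particular $n_jB_j\gtrsim Nq^{1-b}\gtrsim q\Lambda$. Next, $\operatorname{tr}B\lesssim N$ gives $B_b\lesssim1$. Finally, $\pi_2(0)=1/d$ gives $B_0\gtrsim\Lambda$, and the Schur bound $\|G^{\circ\ell}\|\le\|G\|=\Lambda$ gives $B_0\lesssim\Lambda$.

**Part 3.** Bounded derivatives imply $\sum_\ell\ell^pc_\ell^2<\infty$. For $\ell>b(b+1)$ we have $\|G^{\circ\ell}\|\le1+Nq^{-\ell}\le2$, while $B\gtrsim I$. Each of the finitely many other terms is at most $\ell^pB$.

**Part 4.** The vector $(Xw)^{\circ2}$ has mean $1/d$. It is the image of $w\otimes w$ under the matrix with rows $x_g\otimes x_g$, whose Gram matrix is $G^{\circ2}$. Therefore
$$|(Xw)^{\circ2}|^2\le N/d^2+\max_{j=1,2}N\pi_2(j)/n_j\lesssim\Lambda/q .\qquad∎$$

**Examples for Assumption 1.** For shifted softplus, SiLU and GeLU, the function $\psi$ is respectively $\log\cosh(z/2)$, $\frac z2\tanh\frac z2$ and $\frac z2\operatorname{erf}(z/\sqrt2)$. The first two conditions follow by differentiation. With $H(x)=\pi x/\sinh\pi x$, the Fourier transforms of $\psi''$ are $H$, $H-xH'$ and $(1+x^2)e^{-x^2/2}$. All three are positive. The coefficient $c_{2k+2}$ is a nonzero multiple of $\int x^{2k}\widehat{\psi''}(x)e^{-x^2/2}dx$, so it does not vanish.

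## Appendix B. Probabilistic tools and proof of Lemma 2

We use the following standard facts. Here $\xi,\xi',\mathsf g$ are independent standard Gaussian vectors.

- **Isoperimetry** [19]. If $\mathbb P(\xi\in A)\ge1/2$, then $\mathbb P(\operatorname{dist}(\xi,A)>s)\le e^{-s^2/2}$.
- **Maurey–Pisier** [16, Theorem 2.2]. For a bounded locally Lipschitz map $M$ into a finite-dimensional normed space, $\mathbb E\|M-\mathbb EM\|_\bullet\le\frac\pi2\mathbb E\|DM(\xi)\xi'\|_\bullet$.
- **Contraction.** For any matrix $A$ and seminorm, $\mathbb E\|A\xi\|_\bullet\le\|A\|\,\mathbb E\|\mathsf g\|_\bullet$. This follows from Jensen's inequality after adding an independent Gaussian vector.
- **Gaussian series** [18, Theorem 4.1.1]. For $k\times l$ matrices $A_i$, we have $\mathbb E\|\sum_i\mathsf g_iA_i\|\le\sqrt{2v\log(k+l)}$. Here $v$ is the larger norm of the two variance matrices $\sum A_iA_i^\top$ and $\sum A_i^\top A_i$.
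- **Matrix Chernoff** [18, Theorem 5.1.1]. Let $A_i$ be independent $n\times n$ matrices with $0\preceq A_i\preceq\ell I$ and $\sum\mathbb EA_i\succeq vI$. Then $\sum A_i\succeq vI/2$ with probability at least $1-ne^{-v/(8\ell)}$.

*Proof of Lemma 2.* After taking a quotient, we may assume that the seminorm is a norm. Let $\tilde M=\chi(M-\overline M)$, extended by zero. It is bounded, locally Lipschitz and equivariant. Its expectation is invariant and has group average zero, so $\mathbb E\tilde M=0$. Almost everywhere,
$$\|D\tilde M\,\xi'\|_\bullet\le2\chi\|DM\,\xi'\|_\bullet+2A|\nabla\chi^\top\xi'|,\qquad|\nabla\chi|\le4\cdot\mathbf 1\{F\ge1/2\}.$$
Apply the Maurey–Pisier inequality and use $\chi\|M\|_\bullet\le\chi\|\overline M\|_\bullet+\|\tilde M\|_\bullet$. ∎

## Appendix C. Proof of Lemma 3

Write $\delta$ for the derivative along a perturbation $\Omega$ of $W$. Bounded derivatives of $\phi$ give
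$$\|\delta\Phi\|_F+\|\delta J_p\|_F\lesssim\sqrt\Lambda\,\|\Omega\|_F,\qquad|\delta\mu|\lesssim\|\Omega\|_F/\sqrt d. \tag{9}$$

### C.1 Initialization

The first number defining $R$ is $1/L$-Lipschitz. By (9) and Lemma 1(2), each $\tau_{pj}$ is $O((mq)^{-1/2})$-Lipschitz. The four remaining numbers are $O(d^{-1/2})$-Lipschitz. This proves the Lipschitz claim.

With probability $1-o(1)$, $\max_k|z_k|\lesssim\sqrt{\log n}=o(L)$. Independence of the neurons and the Gaussian Poincaré inequality give
$$\mathbb E|a|^2\le4,\qquad\mathbb E\|U\|_F^2=md,\qquad\mathbb E|\mu-c_0\mathbf 1|^2\lesssim m/d,\qquad\mathbb E|y-\Phi a^\circ|^2\lesssim\omega .$$
The Hermite expansion gives
$$\mathbb EK_p=m\sum_\ell\ell(\ell-1)\cdots(\ell-p+1)\,c_\ell^2G^{\circ\ell}.$$
By Lemma 1(3), $\mathbb E\tau_{pj}^2\lesssim1$. For $p=0,1$ we also have $\mathbb E\tau_{pj}^2\ge1$, and $\tau_{pj}$ concentrates. Hence $\mathbb P(R\le1/4)\ge0.9$ for large $C_0$.

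### C.2 Group averages

Let $\Theta$ be admissible. By (9),
$$|\mu-c_0\mathbf 1|\lessapprox\sqrt\Lambda,\qquad\|U\|_F\lesssim\sqrt{md},\qquad\|Z\|_F\lessapprox\sqrt N. \tag{10}$$
Each $\tau_{pj}$ differs from its initial value by $O(\sqrt{\omega/q}\,\log n)=o(1)$.

Averaging a matrix $K\in\mathbb R^{N\times N}$ over translations makes it diagonal in the characters. The invertible multiplications act transitively on the characters of each rank. Hence $\overline K=\sum_j\operatorname{tr}(\Pi_jK)\Pi_j/n_j$.

For $K=K_p$, the numbers $\tau_{pj}$ control the terms with $j\ge1$. For $j=0$, we have $\operatorname{tr}(\Pi_0K_0)=N|\mu|^2\asymp mN$, and $\|K_p\|\lesssim m\Lambda$ for $p\ge1$. Since $X^\top\mathbf 1=0$,
$$\langle J_1^\top\mathbf 1,U\rangle=\sum_{k,g}(u_k^\top x_g)\,\psi'(u_k^\top x_g)\gtrsim N\mathbf 1^\top\mu\gtrsim Nm .$$
Cauchy–Schwarz and (10) then give $\operatorname{tr}(\Pi_0K_1)=|J_1^\top\mathbf 1|^2/N\gtrsim m\Lambda$. In summary,
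$$\overline{\hat K_p}\lesssim mI\ \ (1\le p\le P),\qquad\overline{\hat K_1}\asymp mI,\qquad\overline{VV^\top}\asymp m(I-\Pi_b),\qquad\|\Xi\|_F^2\asymp mN. \tag{11}$$

Now suppose block I is below 1. Then (11) and $s_{4,1}<1$ give $K_1\asymp mB$. The matrix $\overline{\Xi^\top\Xi}$ has eigenvalue $\lambda_0=|\Xi\mathbf 1|^2/m\le\rho^2N$ on $\mathbf 1$. On $\mathbf 1^\perp$ it has eigenvalue $(\|\Xi\|_F^2-\lambda_0)/(m-1)\asymp N$. In particular,
$$\|V\|^2\lesssim m(1+s_5),\qquad\|\Xi\|^2\lesssim\rho^2N(1+s_7). \tag{12}$$

### C.3 The least-squares problem

Suppose block II is also below 1. Split $\alpha=\alpha_\parallel+\alpha_\perp$ along $\mathbf 1$ and $\mathbf 1^\perp$. The bound $s_7<1$ gives
$$|\Xi\alpha|^2\ge cN|\alpha_\perp|^2-N|\alpha|^2/\rho .$$
By (10) and (5),
$$N|\alpha_\parallel|^2=\omega(\mathbf 1^\top\alpha)^2\lesssim\omega(\mu^\top\alpha)^2+o(N)|\alpha|^2 .$$
These two bounds and $|\Phi\alpha|^2\ge|\Xi\alpha|^2+N(\mu^\top\alpha)^2$ prove (6).

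By $s_5<1$, we have $VV^\top\asymp m(I-\Pi_b)$. The matrix $A=V^\dagger B'^{-1/2}B^{1/2}$ therefore satisfies $\|A\|\lesssim m^{-1/2}$ and $(I-\Pi_b)J_0A=B^{1/2}(I-\Pi_b)$. So $\Phi A-Y$ consists of $\Xi A$ and three triangle rows, and
$$\|\Phi A-Y\|\lesssim(\|\Xi\|+\|Z\|_F)/\sqrt m\lesssim\rho\sqrt\omega .$$
Since $QY=Q(Y-\Phi A)$ and $T=A+\Phi^\dagger(Y-\Phi A)$, we obtain (7). ∎

## Appendix D. Proof of Lemma 4

The bound $S\le n^C$ follows from admissibility, together with (6) for blocks III and IV. Throughout, $\|\Omega\|_F=1$. If each of the $m$ coordinates of $M$ has gradient of norm at most $\ell$, then the fluctuation of $M$ in $|\cdot|_\infty$ is $\lessapprox\ell$. By (5) and $d\gtrsim q^4$, every normalized bound below is $\lessapprox S/\rho$.

### D.1 Block I

For $s_1$ and $s_2$, the coordinates of $M$ are 1-Lipschitz. Their averages are $O(\sqrt d)$ and at most $\sqrt{\kappa/m}\,|a|\lesssim1$, respectively. For $s_3$, the average is $\Pi_0\Xi\mathbf 1=0$, and the fluctuation of $\Xi\mathbf 1$ is at most $\|\Pi_bJ_1\|_F\lesssim\sqrt{mN}$. All three spreads are therefore $\lessapprox1/\rho$.

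For $s_{4,p}$, let $\Delta_i$ be the diagonal matrix formed from column $i$ of $X$. The derivative of $\hat K_p$ in $u_{ki}$ is $A_{ki}+A_{ki}^\top$, where
$$A_{ki}=B^{-1/2}\Delta_iD_k^{(p+1)}G^{\circ p}D_k^{(p)}B^{-1/2}.$$
We have $B^{-1}\lesssim I$ and $(G^{\circ p})^2\preceq\Lambda G^{\circ p}$. Also $\sum_i\Delta_iK\Delta_i=G\circ K$ for every matrix $K$. Therefore
$$\sum_{k,i}A_{ki}A_{ki}^\top\lesssim\Lambda\hat K_{p+1},\qquad\sum_{k,i}A_{ki}^\top A_{ki}\lesssim\Lambda\hat K_p .$$
By (11), both $\|\hat K_p\|$ and $\|\hat K_{p+1}\|$ are $O(m\rho^{p-1}S)$. For $p=P$ this uses the direct bound $\|\hat K_{P+1}\|\lesssim m\Lambda$. The Gaussian series bound shows that the spread of $s_{4,p}$ is $\lessapprox\rho S\sqrt{\Lambda/m}$.

### D.2 Block II

Here $K_1\asymp mB$ and (12) are available.

For $s_5$, column $V_k$ has derivative $V_k'=B'^{-1/2}(I-\Pi_b)D_kX$ with respect to $u_k$. Lemma 1(2) and $s_1<1$ give
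$$|V_k|^2\lesssim\rho^2N/q,\qquad\|V_k'\|_F^2\lesssim N/q,\qquad\sum_kV_k'V_k'^\top\lesssim mI .$$
The Gaussian derivative of $VV^\top$ is $\sum_k(V_k'\mathsf g_k)V_k^\top$ plus its transpose. The variance matrices are $\sum_k|V_k|^2V_k'V_k'^\top$ and $\sum_k\|V_k'\|_F^2V_kV_k^\top$. Both have norm $O(\rho^2mNS/q)$. The spread is thus $\lessapprox\rho^2S\sqrt{\omega/q}$.

For $s_6$, we have
$$\sum_k\|\Xi^\top D_kX\|_F^2=\operatorname{tr}(\Xi^\top K_1\Xi)\lesssim m^2N,$$
so the normalized average is $O(1/\rho)$. Also
$$\|\delta(\Xi^\top D_kX)\|_F\lesssim\Lambda+\sqrt\Lambda\,\|\Xi\|\lesssim\rho S\sqrt{N\Lambda},$$
so the normalized fluctuation is $\lessapprox S\sqrt{\Lambda/m}$.

For $s_7$, the Gaussian derivative of $\Xi^\top\Xi$ is the matrix with columns $\Xi^\top D_kX\mathsf g_k$, plus its transpose. The variance matrices have norms $\|\Xi^\top K_1\Xi\|$ and $\max_k\|\Xi^\top D_kX\|_F^2$. Both are $O(\rho^2mNS^2)$, so the spread is $\lessapprox\rho^2S/\sqrt\omega$.

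### D.3 Block III

Differentiating the normal equations gives
$$\delta T=-\Phi^\dagger\,\delta\Phi\,T+(\Phi^\top\Phi)^{-1}\delta\Phi^\top QY .$$
By (6), (7) and (9), $\|\delta T\|\lesssim\rho/\sqrt{md}$. Since $\operatorname{rank}T\lesssim N/q^2$, the mean of the numbers $|T_k|$ is $O(\rho\sqrt N/(qm))$. The spread of $s_8$ is therefore $\lessapprox\rho^2(d^{-1/2}+\sqrt\omega/q)$.

### D.4 Block IV

Let $\Gamma_k^*=\sum_ir_i^*\phi'(w_k^\top x_i)x_i$. Then $(\delta\Phi^\top r^*)_k=\Omega_k^\top\Gamma_k^*$. By (6), the root mean square of the numbers $|X^\top D_kr_+^*|$ is $O(|Y^\top r^*|+|r^*|)$. Using $s_{11}$ and $s_{12}$, we get
$$|\delta\Phi^\top r^*|\le\max_k|\Gamma_k^*|\lesssim S\omega/\rho. \tag{13}$$
Next, $|a^*|_\infty\lesssim S/m$ and $\|B^{-1/2}J_1\|\lesssim\sqrt m$. Hence
$$\delta\Phi\,a^*=Y\zeta_1+\zeta_2,\qquad|\zeta_1|+|\zeta_2|\lesssim S/\sqrt m,$$
where $\zeta_2$ collects the $\Pi_b$ component and the triangle rows. The normal equations give
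$$\begin{aligned}
\delta r^*&=-QY\zeta_1-Q\zeta_2-(\Phi^\dagger)^\top\delta\Phi^\top r^*,\\
\delta a^*&=-T\zeta_1-\Phi^\dagger\zeta_2+(\Phi^\top\Phi)^{-1}\delta\Phi^\top r^* .
\end{aligned}$$
By (6), (7), (13) and $s_8<1$,
$$|\delta r^*|\lesssim\frac{\rho S\omega}{\sqrt N},\qquad|Y^\top\delta r^*|\lesssim\frac{\rho^2S\omega}{\sqrt m},\qquad|\delta a_k^*|\lesssim\frac S{\rho m}. \tag{14}$$

*Fluctuations.* The vectors $\phi''(Xu)\circ(Xw)^{\circ2}$, with $|u|\le n$ and $|w|=1$, have norm $O(\sqrt{\Lambda/q})$ by Lemma 1(4). They admit an $n^{-1}$-net of size $e^{O(d\log n)}$. Hence $\mathbb E\|\mathsf g\|_\star\lessapprox\sqrt{N/q}$. From (14) we obtain the following normalized bounds.

- For $s_9$, Gaussian contraction gives $\lessapprox\rho^2S\omega/\sqrt q$.
- For $s_{10}$, the fluctuation is $\lesssim\rho^2S\omega/\sqrt N$.
- For $s_{11}$, we have $|\delta(X^\top D_kr_+^*)|\lesssim\sqrt\Lambda\,|\delta r^*|+\|r_+^*\|_\star\lesssim S/\rho$.
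- For $s_{12}$, the vector $Y^\top r^*$ lies in a fixed space of dimension $O(N/q^2)$. The fluctuation is $\lesssim\rho^3S\sqrt\omega/q$.
- For $s_{13}$, the fluctuation is $\lessapprox S/\rho$.

*Averages.* Since $y^\top r^*=|r^*|^2$, the mean $\bar r$ of the entries of $r_+^*$ satisfies $|\bar r|\lesssim\omega/N$. The averages for $s_9$ and $s_{12}$ are thus $O(\rho\omega/d)$ and $O(\rho/\sqrt d)$. Those for $s_{10}$ and $s_{11}$ vanish. Finally, $\mu^\top a^*=1-\bar r$. By (10), the average for $s_{13}$ is
$$2|c_0\mathbf 1^\top a^*-1|\lessapprox\omega/N+S\sqrt{\Lambda/m}.\qquad∎$$

## Appendix E. Proof of Lemma 5

All time intervals below are intersected with $[0,t]$, where (6) holds. Set
$$\Gamma_k=\sum_ir_i\phi'(w_k^\top x_i)x_i,\qquad H_k=\sum_ir_i\phi''(w_k^\top x_i)x_ix_i^\top,\qquad\gamma=\max_k|\Gamma_k|\lesssim\sqrt\Lambda\,|r| .$$
The flow is $\dot a=\Phi^\top r$ and $\dot w_k=\kappa a_k\Gamma_k$.

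### E.1 The output layer forgets its initialization

Let $r^\circ=y-\Phi a^\circ$. By (9),
$$|r^\circ|\lesssim\sqrt\omega+\sqrt{\Lambda/m}\,\|W-W_0\|_F. \tag{15}$$
Since $\Phi(a-a^\circ)=r^\circ-r$, inequality (6) gives
$$\frac d{ds}|a-a^\circ|^2=|r^\circ|^2-|r|^2-|r-r^\circ|^2\le|r^\circ|^2-|r|^2-cN|a-a^\circ|^2. \tag{16}$$
Admissibility and (15) give $\int_0^{t_0}|r^\circ|^2\lessapprox\omega/d$. Integrating (16) therefore yields, on $[0,t_0]$,
$$|a|\lesssim1,\qquad\int_0^{t_0}|r|^2\lesssim1,\qquad\int_0^{t_0}|a|^2\lesssim1/N. \tag{17}$$
It follows that $\|W-W_0\|_F\lesssim\kappa\sqrt\Lambda\int|a||r|\lesssim\sqrt d$ on this interval. Returning to (15), we get $|r^*|\le|r^\circ|\lesssim\sqrt\omega$. By $s_2<1$ and (17),
$$\kappa\int_0^{t_0}|a|_\infty|r|\lesssim\rho\sqrt{\kappa t_0}\lessapprox\rho/\sqrt\Lambda. \tag{18}$$
In particular $\max_k|z_k|\le2L$ on $[0,t_0]$.

Now (16) gives $|a-a^\circ|^2\lesssim1/m$ at time $t_0/4$, and then $\int_{t_0/4}^{t_0/2}|r|^2\lesssim\omega t_0$. The loss is nonincreasing, so $|r|\lesssim\sqrt\omega$ for all $s\ge t_0/2$. At those times $|r^*|\le|r|$, and $|a|\le|a^*|+C|r|/\sqrt N\lesssim m^{-1/2}$.

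Let $e=r-r^*$. It lies in the column space of $\Phi$ and satisfies
$$\dot e=-\Phi\Phi^\top e-\dot\Phi a-\dot r^*,\qquad\dot r^*=-Q\dot\Phi a^*-(\Phi^\dagger)^\top\dot\Phi^\top r^* .$$
For $s\ge t_0/2$,
$$|\dot\Phi a|+|\dot r^*|\lesssim\sqrt{\Lambda/m}\,\|\dot W\|_F\lesssim\kappa\Lambda\sqrt\omega/m\lesssim N\sqrt\omega/m .$$
The damping rate is at least $cN$ by (6). Hence $|e|\lesssim\sqrt\omega/m$ and $|a-a^*|\lesssim m^{-3/2}$ for $s\ge t_0$. The bounds in block IV now transfer to the actual weights and residual:
$$a_k\asymp\frac1m,\qquad\|r_+\|_\star+\Big|\sum_lr_lv_l\Big|\lesssim\frac1\rho,\qquad\max_k|X^\top D_kr_+|\le\min_k|X^\top D_kr_+|+2. \tag{19}$$

### E.2 The Polyak–Łojasiewicz inequality

Let $s\ge t_0$. Put $f_l=f(v_l)$, $\bar f=\frac13\sum_lf_l$ and $\hat f=\sum_lf_lv_l$. Also put $\psi_l=\sum_ka_k\psi(z_k^\top v_l)\ge0$. Since $\sum_lv_l=0$ and $\sum_lv_lv_l^\top=\frac32I$,
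$$\bar f=\tfrac13\sum_l\psi_l,\qquad\hat f=\sum_l\psi_lv_l+\tfrac32c_1\sum_ka_kz_k,\qquad f_l=\bar f+\tfrac23\hat f^\top v_l .$$
Thus $E=\frac12|r_+|^2+E_\triangle$, where $E_\triangle=3\bar f+\frac32\bar f^2+\frac13|\hat f|^2$. By (19), $|\hat f|\lesssim1/\rho$, so $1+f_l\asymp1+\bar f$. We also have
$$\nabla_{z_k}h=a_k\Big[\sum_l(1+f_l)\psi'(z_k^\top v_l)v_l+c_1\hat f\Big].$$

Fix $c_*>0$ with $\psi''\ge0$ on $[-c_*,c_*]$. If $|z_k|\ge c_*$, then $\sum_l(z_k^\top v_l)\psi'(z_k^\top v_l)\gtrsim|z_k|$, and so
$$\frac d{ds}|z_k|\le-c\,\frac\kappa m(1+\bar f).$$
Consequently,
$$\max_k|z_k|\le2L,\qquad\frac\kappa m\int_{t_0}^t(1+\bar f)\,\mathbf 1\{\max_k|z_k|>c_*\}\,ds\lesssim L. \tag{20}$$

The formula for $\hat f$ gives
$$\langle Z,\nabla_Zh\rangle\ge c(1+\bar f)\bar f+\tfrac23|\hat f|^2-2|\hat f|\bar f\gtrsim E_\triangle .$$
On the other hand,
$$\|Z\|_F^2\lesssim L\sum_k\min(|z_k|,|z_k|^2)\lesssim mL\bar f\le mLE_\triangle .$$
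By Cauchy–Schwarz, $\|\nabla_Zh\|_F^2\gtrsim E_\triangle/(mL)$. For the code, (6) gives
$$\|\nabla_Uh\|_F^2\gtrsim r_+^\top K_1r_+/m^2\gtrsim|r_+|^2/m .$$

This proves (8) at $\Theta_s$. The derivation used only $a_k\asymp1/m$, $K_1\gtrsim mI$, $\max_k|z_k|\lesssim L$ and $|\hat f|\lesssim1/\rho$. These bounds persist on a ball of radius $n^{-C}$, which proves part 2.

By (8), $\|\dot W\|_F\lesssim-\sqrt{mL}\,\frac d{ds}\sqrt E$. Hence $\int_{t_0}^t\|\dot W\|_F\lesssim\sqrt{mL\omega}=\sqrt{NL}$, which completes part 1.

### E.3 Stability

For a perturbation $(\alpha,\Omega)$ of $(a,W)$, let $\delta f=\Phi\alpha+\delta\Phi\,a$. The Hessian form of $h$ is
$$|\delta f|^2-2\sum_k\alpha_k\Gamma_k^\top\Omega_k-\sum_ka_k\Omega_k^\top H_k\Omega_k .$$
Suppose $\sqrt N|\alpha|\lesssim|\delta f|+\ell\|\Omega\|_F$ for all perturbations, for some $\ell=\ell(s)$. By Young's inequality we may then take
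$$\lambda=C\kappa\Big(\frac{\gamma^2}N+\frac{\gamma\ell}{\sqrt N}\Big)+\kappa\max_k\lambda_{\max}(a_kH_k)_+. \tag{21}$$

*Before $t_0$.* By (6) and (9), we can take $\ell=\sqrt\Lambda\,|a|$. By (17), the first two terms of (21) have integral $O(\kappa\Lambda/N)=O(1)$. Lemma 1(4) gives $\|H_k\|\lesssim\sqrt{\Lambda/q}\,|r|$. By (18), the last term has integral $\lessapprox\rho/\sqrt q$.

*After $t_0$.* Project $\delta f$ with $\Pi_b$ and with $\Pi_0$. Since $a_k\asymp1/m$ and $K_1\lesssim mB$,
$$|\Xi\alpha|\lesssim|\delta f|+\frac{\|\Omega\|_F}{\sqrt m},\qquad\sqrt N|\mu^\top\alpha|\lesssim|\delta f|+\sqrt{\frac\Lambda m}\,\|\Omega\|_F .$$
By (6) and $\omega\le d$, we can take $\ell=m^{-1/2}$.

By (19) and (20), $\gamma^2\lesssim m\|\nabla_Uh\|_F^2+L^2$. Energy dissipation gives $\kappa\int_{t_0}^t\|\nabla_Uh\|_F^2\le h(\Theta_{t_0})\lesssim\omega$. Using Cauchy–Schwarz for the second integral, we get
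$$\kappa\int_{t_0}^t\frac{\gamma^2}N\lesssim1,\qquad\kappa\int_{t_0}^t\frac\gamma{\sqrt{mN}}\lesssim\sqrt{\frac{\kappa t_1}m}=(\log n)^{11/12}.$$

The matrix $H_k$ is block diagonal. Its code block has norm at most $\|r_+\|_\star\lesssim1/\rho$ and contributes $o(1)$ to $\int\lambda$. Its triangle block is
$$-\sum_l(1+f_l)\psi''(z_k^\top v_l)v_lv_l^\top .$$
This block is negative semidefinite when $|z_k|\le c_*$, and always has norm $O(1+\bar f)$. By (20) it contributes $O(L)$.

Hence $\int_0^t\lambda=o(\log n)$. Grönwall's inequality for the linearized flow gives $\|\partial\Theta_s/\partial\xi\|\le\exp\int_0^s\lambda\lessapprox1$. ∎

## Appendix F. Proof of Theorem 2

Work on the event $\{F_{t_1}<1\}$ from the proof of Theorem 1. Within distance 1 of the flow on $[0,t_1]$, the first three derivatives of $h$ are polynomially bounded in $n$. Also $t_1\le n^3$. By Lemma 5(3), there is therefore a constant $C_1$ such that
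$$\kappa\nabla^2h\succeq-(\lambda(s)+1/t_1)I$$
on the ball of radius $n^{-C_1}$ around $\Theta_s$.

Let $\hat\Theta_s$ interpolate the iterates linearly, with iterate $i$ placed at time $i\eta$. While $\hat\Theta_s$ stays in this ball,
$$\frac d{ds}|\hat\Theta_s-\Theta_s|\le(\lambda(s)+1/t_1)\,|\hat\Theta_s-\Theta_s|+\eta n^{C_2}.$$
Since $\int\lambda=o(\log n)$, we obtain $|\hat\Theta_s-\Theta_s|\le\eta n^{C_3}$ on $[0,t_1]$ whenever $\eta\le n^{-C}$ with $C$ large.

Given any constant $K$, taking $C$ large enough thus produces an iterate within $n^{-K}$ of $\Theta_{t_1}$ with $E\le n^{-K}$. In the ball where (8) holds, the descent lemma gives, for successive iterates,
$$E_i-E_{i+1}\ge\tfrac12|\nabla h(\Theta^{(i)})|\,|\Theta^{(i+1)}-\Theta^{(i)}|\gtrsim\sqrt{\frac{E_i}{mL}}\,|\Theta^{(i+1)}-\Theta^{(i)}| .$$
Summing shows that the remaining path has length $O(\sqrt{mLn^{-K}})$. For large $K$, the iterates stay in that ball and converge to a stationary point. By (8) the limit has $E=0$ and $a>0$, and by (3) it is a local minimizer. ∎

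## Appendix G. Proofs of Propositions 1 and 2

Let $\tilde G$ be the Gram matrix of all $n$ inputs. It is block diagonal, and the Hadamard square of its triangle block is at least $\frac34I$. Together with $B\gtrsim I$, this gives
$$\sum_{\ell\ge1}c_\ell^2\tilde G^{\circ\ell}\gtrsim I,\qquad\|\tilde G\|=\Lambda. \tag{22}$$

*Proof of Proposition 1.* If $|w_k|\le2\sqrt{d_0}$, then column $k$ of $\Phi$ has squared norm $O(n)$. Restricting to this event changes the column's second-moment matrix by $O(ne^{-cd_0})$. Apply matrix Chernoff with (22), and Markov's inequality for the residual. With probability $1-o(1)$,
$$\sigma_{\min}(\Phi^\top)\ge2c\sqrt m,\qquad|r|\le\sqrt{n\log n},\qquad|a|\le3$$
at initialization. While $\sigma_{\min}(\Phi^\top)\ge c\sqrt m$,
$$-\frac d{dt}|r|\ge\frac{|\Phi^\top r|^2}{|r|}\ge c\sqrt m\,|\dot a|\ge c^2m|r| .$$
Hence $|a|\lesssim1$ and $\int|r|\lesssim\sqrt{n\log n}/m$. By (9),
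$$\|\Phi_t-\Phi_0\|\lesssim\kappa\Lambda\int|a||r|\lesssim\frac{n\sqrt{n\log n}}m=o(\sqrt m).$$
The singular value bound therefore persists, and the flow converges to zero loss. A Polyak–Łojasiewicz inequality for $h$ holds near the limit, so gradient descent with sufficiently small $\eta$ also converges to zero loss. ∎

*Proof of Proposition 2.* The hidden-layer kernel is $\sum_ka_k^2\tilde D_k\tilde G\tilde D_k$, where $\tilde D_k=\operatorname{diag}(\phi'(w_k^\top x_i))_i$. It dominates
$$\frac1m\sum_k\mathbf 1\{|a_k|\ge m^{-1/2}\}\,\tilde D_k\tilde G\tilde D_k .$$
The summands are independent and have norm $O(\Lambda)$. Their means are $\gtrsim I$ by (22). Matrix Chernoff gives the eigenvalue bound.

For interpolation, use this bound to choose $\lfloor m/2\rfloor$ neurons with surjective Jacobian. Add copies of them with opposite output weights, and give any remaining neuron output weight zero. The resulting network has output zero and surjective Jacobian, so the attainable outputs contain a neighborhood of $0$ in $\mathbb R^n$. Rescaling $a$ then gives every label vector. ∎
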